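\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\varepsilon}

\title{A short proof of sampling discretization of $L_p$ norms, $0<p<2$, under the Nikol'skii inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorems of Dai, Kosov and Temlyakov on simultaneous discretization of the $L_p$ and $L_2$ norms with equal weights. Let $0<p<2$ be fixed, and let an $n$-dimensional space of continuous functions satisfy $\|f\|_\infty\le\sqrt{Kn}\|f\|_2$. We show that $C(p)\e^{-2}Kn\log(3n)$ independent random points discretize both norms with accuracy $\e\in(0,1)$, with probability at least $1/2$. This bound was recently obtained by Dai and Kosov by means of random operators on spaces of homogeneous polynomials. Our proof of the $L_p$ estimate needs only Jensen's inequality and elementary Gaussian calculations. The $L_2$ estimate is the usual matrix Chernoff bound.
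\end{abstract}

{\it Keywords and phrases}: Sampling discretization, Nikol'skii inequality, Gaussian smoothing, soft thresholding.

{\it MSC classification 2020:} Primary 41A65; Secondary 46B09, 60E15.

\section{Introduction}\label{I}

Throughout, $\mu$ is a Borel probability measure on a compact set $\Omega\subset\R^d$, and $\cC(\Omega)$ is the space of real continuous functions on $\Omega$. We write
$$
\|f\|_p:=\Bigl(\int_\Omega|f|^p\,d\mu\Bigr)^{1/p},\quad 0<p<\infty,
\qquad \|f\|_\infty:=\max_{x\in\Omega}|f(x)|.
$$
The symbol $X_n$ always denotes a nonzero subspace of $\cC(\Omega)$ of dimension at most $n$.

{\bf The Marcinkiewicz discretization problem.} Given $p$ and $\e\in(0,1)$, one looks for as few points $\xi^1,\dots,\xi^m\in\Omega$ as possible, repetitions allowed, such that
\begin{equation}\label{M}
(1-\e)\|f\|_p^p\le\frac1m\sum_{j=1}^m|f(\xi^j)|^p\le(1+\e)\|f\|_p^p,\qquad\forall f\in X_n.
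\end{equation}

{\bf The Nikol'skii inequality.} Our only assumption on $X_n$ is that, for some constant $K$,
\begin{equation}\label{N}
\|f\|_\infty\le\sqrt{Kn}\,\|f\|_2,\qquad\forall f\in X_n.
\end{equation}

Under this assumption Dai, Kosov and Temlyakov \cite[Theorems 1.1 and 1.2]{DKT} found points that satisfy \eqref{M} both for a given $p\in[1,2)$ and for the exponent $2$. Their bounds are
\begin{equation}\label{B1}
m\le C\e^{-2}Kn\log n
\end{equation}
for $p=1$, and
\begin{equation}\label{B2}
m\le C(p)\e^{-2}Kn\bigl(\log(Kn)+\log(1/\e)\bigr)\bigl(\log(1/\e)+\log\log(Kn)\bigr)^2
\end{equation}
for $1<p<2$. The purpose of this paper is to obtain both results from one short argument. We prove them in the following form.

\begin{Theorem}\label{MT1}
There is an absolute constant $C$ with the following property. Let $0<p<2$, let $\e\in(0,1)$, and let $X_n$ satisfy \eqref{N}. Suppose that
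\begin{equation}\label{B3}
m\ge\frac{C}{p^4(2-p)^2}\,\e^{-2}Kn\log(3n),
\end{equation}
and draw $\xi^1,\dots,\xi^m$ independently from $\mu$. Then, with probability at least $1/2$,
$$
(1-\e)\|f\|_q^q\le\frac1m\sum_{j=1}^m|f(\xi^j)|^q\le(1+\e)\|f\|_q^q
$$
for all $f\in X_n$ and for both $q=p$ and $q=2$.
\end{Theorem}

The case $q=2$ is classical \cite{Rud,Tr}. The work lies in the case $q=p$, which follows from the next estimate.

\begin{Theorem}\label{MT2}
Let $0<p<2$, let $X_n$ satisfy \eqref{N}, and let $m\ge4Kn\log(3n)$. If $\xi^1,\dots,\xi^m$ are drawn independently from $\mu$, then
$$
\EE\sup_{\substack{f\in X_n\\ \|f\|_p\le1}}
\Bigl|\frac1m\sum_{j=1}^m|f(\xi^j)|^p-\|f\|_p^p\Bigr|
\le\frac{4000}{p^2(2-p)}\sqrt{\frac{Kn\log(3n)}{m}}.
$$
\end{Theorem}

We add some comments on these statements and their proofs.

{\bf Comment 1.1.} Theorem \ref{MT1}, with the least $m$ allowed by \eqref{B3}, gives \eqref{B1} and \eqref{B2} in full. As usual, these two bounds are read with $n\ge2$ and $Kn\ge3$ respectively, so that their logarithmic factors stay away from zero. For \eqref{B1}, use $\log(3n)\le3\log n$. For \eqref{B2}, first replace $n$ by $\dim X_n$ while keeping the product $Kn$ fixed. Then $K\ge1$ by \eqref{w} below, and so $\log(3n)\le2\log(Kn)$.

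{\bf Comment 1.2.} For fixed $p$, $K$ and $\e$, the bounds that preceded \cite{DKT} were of order $n(\log n)^3$ for $1\le p<2$ \cite{DPSTT} and $n(\log n)^2$ for $1<p<2$ \cite{Kos}. The iterated logarithm in \eqref{B2} was removed by Dai and Kosov \cite[Theorem 1.2]{DK1}. Their theorem contains Theorem \ref{MT1}, so our contribution is the proof and not the bound. Their result is also stronger in three respects: it treats all $p\in[p_0,2]$, $p_0>0$, at once, its constant stays bounded as $p\to2$, and its failure probability is exponentially small.

For points that are not chosen independently, the same authors \cite{DK3} reached $m\le C\e^{-2}(\log(2/\e))^3Kn$ for $1\le p\le2$. That proof uses a selection theorem of Marcus--Spielman--Srivastava type and the Lov\'asz local lemma. For bounds linear in $n$ with unequal weights, see \cite{RR} for $p=1$ and \cite{DK2} for $1<p<2$.

{\bf Comment 1.3.} The proofs in \cite{DKT} start from a preliminary discretization, based on entropy estimates, and then halve the set of points repeatedly. Following Talagrand \cite{Ta90,Ta95}, each halving uses $K$-convexity when $p=1$, and majorizing measures together with duality of entropy numbers when $1<p<2$.

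The simplest earlier proof that we know of is the one in \cite{DK1}. It expands $|f(x)|^p$ in a series of quadratic forms on spaces of homogeneous polynomials and applies the Lieb--Tropp inequality in each degree. This requires a trace estimate, which is proved by studying random products of projections. A maximal inequality for supermartingales then gives a bound for sums with random signs, and symmetrization transfers it to random points.

The proof of Theorem \ref{MT2} below uses none of these tools. It works with the sample directly, and its only concentration estimate is the one that comes from $e^s\le1+s+s^2$ for $|s|\le1$.

{\bf Comment 1.4.} Here is the scheme of the proof. The function $|f|^p$ is an integral of indicators of level sets of $f$, and it is easy to count the sample points in a fixed set. The obstacle is that the worst $f$ depends on the sample. We therefore use the sets $\{|rf+G|>\tau\}$, $r>0$, where $G$ is a standard Gaussian element of $X_n$ and $\tau$ is a level that $G$ rarely exceeds. By homogeneity, $|f|^p$ is still represented exactly. At the same time the noise hides most of the dependence on the sample. We measure what remains by a number $I(r)$ and bound it by comparing $I(\sqrt2\,r)$ with $I(r)$. The comparison works because $\sqrt2\,rf+G$ is distributed as a normalized sum of two noisy copies of $rf$, and the mean of the second copy can be estimated by thresholding the first.

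{\bf Comment 1.5.} The separate ingredients are known. Lemma \ref{L1} is a case of the Donsker--Varadhan inequality. Its use with Gaussian perturbations is the PAC-Bayesian method; see \cite{AC,Ol,Zh}. Lemma \ref{L2} is a crude form of the oracle inequality of Donoho and Johnstone \cite{DJ}. The number $I(r)$ is a mutual information written in variational form, and \eqref{I2} is a discrete, one-sided version of the relation between information and estimation error due to Guo, Shamai and Verd\'u \cite{GSV}. The idea of bounding a random process through the information carried by a selected index, or by coarse or noisy versions of it, appears in \cite{RZ,XR,AAV,ZTL}; see also \cite{Za}. Representations of $|t|^p$ as a superposition of bounded functions are used in \cite{DK1,DK2,DK3}. What appears to be new is the combination of these ideas through the exact formula of Lemma \ref{L3}. No result from the papers named in this comment is assumed below.

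\medskip
Section \ref{G} contains three lemmas on the Gaussian element $G$. Theorem~\ref{MT2} is proved in Section \ref{p}, and Theorem \ref{MT1} is deduced in Section \ref{two}.

\section{Gaussian lemmas}\label{G}

Fix $p\in(0,2)$ and a space $X_n$ satisfying \eqref{N}. We equip $X_n$ with the inner product of $L_2(\mu)$ and choose an orthonormal basis $u_1,\dots,u_k$, $k\le n$. Applying \eqref{N} to the function $\sum_iu_i(x)u_i$, we get
\begin{equation}\label{w}
w(x)^2:=\sum_{i=1}^ku_i(x)^2\le Kn,\qquad\text{while}\qquad\int_\Omega w^2\,d\mu=k.
\end{equation}
Let $\gamma_1,\dots,\gamma_k$ be independent standard normal variables, and put
$$
G:=\sum_{i=1}^k\gamma_iu_i,\qquad\tau:=2\sqrt{Kn\log(3n)}.
$$
The value $G(x)$ is distributed as $w(x)\gamma_1$, and $|w(x)\gamma_1|>\tau$ implies $e^{\gamma_1^2/4}>3n$. Since $\EE\,\gamma_1^2e^{\gamma_1^2/4}=2^{3/2}<3$, it follows that
\begin{equation}\label{tail}
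\EE\int_\Omega G^2\,\one_{\{|G|>\tau\}}\,d\mu\le\frac{2^{3/2}}{3n}\int_\Omega w^2\,d\mu\le1.
\end{equation}

The first lemma gives the cost of moving the mean of a Gaussian vector.

\begin{Lemma}\label{L1}
Let $F\colon X_n\to\R$ be bounded and measurable, and let $f,g\in X_n$. Then
\begin{equation}\label{shift}
\EE F(f+G)\le\log\EE e^{F(g+G)}+\tfrac12\|f-g\|_2^2.
\end{equation}
If $F$ is even, then also
\begin{equation}\label{even}
\EE F(f+G)\le\log\EE e^{F(G)}+\tfrac12\|f\|_2^4.
\end{equation}
\end{Lemma}

\begin{proof}
If a random element $Y$ has a positive density $\rho$ with respect to the law of $G$, then Jensen's inequality gives
$$
\EE F(Y)-\EE\log\rho(Y)\le\log\EE\frac{e^{F(Y)}}{\rho(Y)}=\log\EE e^{F(G)}.
$$
In \eqref{shift} we may translate $F$ and assume that $g=0$. Take $Y=f+G$. Then $\rho(y)=\exp(\langle f,y\rangle-\frac12\|f\|_2^2)$ and $\EE\log\rho(Y)=\frac12\|f\|_2^2$.

For \eqref{even}, take $Y=\pm(f+G)$ with an independent fair sign. Then $\EE F(Y)=\EE F(f+G)$ and $\rho(y)=e^{-\|f\|_2^2/2}\cosh\langle f,y\rangle$. As $\log\cosh s\le s^2/2$,
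\[
\EE\log\rho(Y)\le\tfrac12\EE\langle f,f+G\rangle^2-\tfrac12\|f\|_2^2=\tfrac12\|f\|_2^4.\qedhere
\]
\end{proof}

The second lemma shows how well $f$ can be recovered from $f+G$.

\begin{Lemma}\label{L2}
There is an odd continuous map $S\colon X_n\to X_n$ such that
$$
\tfrac12\EE\|f-S(f+G)\|_2^2\le1+\int_\Omega\min\{f^2,4\tau^2\}\,d\mu,\qquad\forall f\in X_n.
$$
\end{Lemma}

\begin{proof}
Let $\eta(t):=\operatorname{sign}(t)(|t|-\tau)_+$, and let $S(y)$ be the orthogonal projection of the function $\eta\circ y$ onto $X_n$. If $|z|\le\tau$, then $\eta(t+z)$ lies between $0$ and $t$, and it is within $2\tau$ of $t$. Since $\eta$ is $1$-Lipschitz, for all real $t$ and $z$ we have
$$
|t-\eta(t+z)|\le\min\{|t|,2\tau\}+(|z|-\tau)_+,
$$
and hence
$$
\tfrac12|t-\eta(t+z)|^2\le\min\{t^2,4\tau^2\}+z^2\one_{\{|z|>\tau\}}.
$$
Put $t=f(x)$ and $z=G(x)$, integrate, and use \eqref{tail}. Projecting onto $X_n$ does not increase the distance to $f$.
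\end{proof}

The third lemma expresses $|f|^p$ through level sets of $rf+G$. From now on,
$$
d\nu(r):=r^{-p-1}\,dr\quad\text{on }(0,\infty),\qquad\kappa:=\tau^{-p}/16.
$$

\begin{Lemma}\label{L3}
There is a measurable function $a\colon\Omega\to(0,1]$ such that the functions
$$
h_y(x):=a(x)\one_{\{|y(x)|>\tau\}},\qquad y\in X_n,
$$
satisfy
\begin{equation}\label{layer}
\int_0^\infty\EE\bigl[h_{rf+G}(x)-h_G(x)\bigr]\,d\nu(r)=\kappa|f(x)|^p
\end{equation}
for all $f\in X_n$ and $x\in\Omega$. The integrand in \eqref{layer} is nonnegative.
\end{Lemma}

\begin{proof}
Fix $x$ and put $\psi(t):=\PP(|t+G(x)|>\tau)-\PP(|G(x)|>\tau)$. Since $G(x)$ is a centered Gaussian variable, possibly zero, the function $\psi$ is even, nonnegative, bounded and smooth near the origin. In particular $\psi(t)=O(t^2)$, so $c(x):=\int_0^\infty\psi\,d\nu$ is finite. A change of variable gives
$$
\int_0^\infty\psi(rt)\,d\nu(r)=c(x)|t|^p,\qquad t\in\R.
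$$
By Chebyshev's inequality, $\PP(|G(x)|\ge\tau)\le Kn/\tau^2\le1/4$. Thus $\psi(r)\ge1/2$ for $r\ge2\tau$, and
$c(x)\ge(2\tau)^{-p}/(2p)\ge\kappa$. Take $a(x):=\kappa/c(x)$.
\end{proof}

\section{The case $0<p<2$: proof of Theorem \ref{MT2}}\label{p}

Let the sample $\xi=(\xi^1,\dots,\xi^m)$ be independent of $G$. We use the notation
$$
\delta:=\frac{\tau}{\sqrt m}\le1,\qquad\omega(r):=\min\{r^2,1\},\qquad
A:=\int_0^\infty\omega\,d\nu=\frac{2}{p(2-p)}\ge2.
$$

{\bf Step 1. Normalization.} Let $B:=\{f\in X_n:\|f\|_p^p\le\tau^{p-2}\}$. By \eqref{N} we have $\|f\|_\infty\le\tau\|f\|_2$ on $X_n$. For $f\in B$ this gives
$\|f\|_2^2\le\|f\|_\infty^{2-p}\|f\|_p^p\le\|f\|_2^{2-p}$, that is,
\begin{equation}\label{ball}
\|f\|_2\le1,\qquad\forall f\in B.
\end{equation}
Fix a sign $\sigma\in\{-1,1\}$, and for a bounded measurable function $h$ on $\Omega$ put
$$
\Delta(h):=\sigma\Bigl(\frac1m\sum_{j=1}^mh(\xi^j)-\int_\Omega h\,d\mu\Bigr).
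$$
We will show that every measurable map $\xi\mapsto f_\xi\in B$ satisfies
\begin{equation}\label{goal}
\EE\,\Delta(|f_\xi|^p)\le\frac{500A}{p}\,\delta\,\tau^{p-2}.
\end{equation}
This is enough. Indeed, let $f_\xi$ be the first maximizer of $\Delta(|f|^p)$ in a finite list of elements of $B$ that includes $0$. Letting the list increase to a dense subset of $B$, we see by monotone convergence that \eqref{goal} also bounds the expectation of the nonnegative variable $\sup_{f\in B}\Delta(|f|^p)$. Adding the bounds for the two signs and dividing by $\tau^{p-2}$ gives Theorem \ref{MT2}.

For the rest of the proof we fix such a map and write $f=f_\xi$.

\medskip
{\bf Step 2. Dependence on the sample.} Call a bounded measurable function $H\colon\Omega^m\times X_n\to\R$ {\it admissible} if it is even in the second variable and
$$
\EE_\xi\,e^{H(\xi,y)}\le1\qquad\text{for every fixed }y\in X_n.
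$$
For $r>0$ define
$$
I(r):=\sup\bigl\{\EE H(\xi,rf+G):\ H\text{ is admissible}\bigr\}.
$$
The function $I$ is nonnegative, since $H=0$ is admissible. It is a supremum of continuous functions of $r$, hence measurable.

\begin{Lemma}\label{L4}
For every $r>0$,
\begin{align}
I(r)&\le r^4/2,\label{I1}\\
I(\sqrt2\,r)&\le I(r)+1+\EE\int_\Omega\min\{r^2f^2,4\tau^2\}\,d\mu.\label{I2}
\end{align}
Consequently,
\begin{equation}\label{I3}
\int_0^\infty\frac{I(r)}{\omega(r)}\,d\nu(r)\le\frac{28A}{p}.
\end{equation}
\end{Lemma}

\begin{proof}
Let $H$ be admissible. Apply \eqref{even} for fixed $\xi$, and then use \eqref{ball} and Jensen's inequality:
$$
\EE H(\xi,rf+G)\le\EE_\xi\log\EE_G\,e^{H(\xi,G)}+\frac{r^4}2
\le\log\EE_G\EE_\xi\,e^{H(\xi,G)}+\frac{r^4}2\le\frac{r^4}2.
$$
This proves \eqref{I1}.

Next, let $G'$ be a copy of $G$ independent of $(\xi,G)$. With $S$ from Lemma~\ref{L2}, set
$$
\widetilde H(\xi,y):=\log\EE_{G'}\exp H\Bigl(\xi,\frac{y+S(y)+G'}{\sqrt2}\Bigr).
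$$
This function is bounded. It is even in $y$, because $S$ is odd and $G'$ is symmetric, and $\EE_\xi\,e^{\widetilde H(\xi,y)}\le1$ by Fubini's theorem. So $\widetilde H$ is admissible. Put $Y:=rf+G$. Since $(G+G')/\sqrt2$ has the law of $G$ and is independent of $\xi$,
\begin{align*}
\EE H(\xi,\sqrt2\,rf+G)&=\EE H\Bigl(\xi,\frac{Y+rf+G'}{\sqrt2}\Bigr)\\
&\le\EE\widetilde H(\xi,Y)+\tfrac12\EE\|rf-S(Y)\|_2^2.
\end{align*}
The inequality is \eqref{shift}, applied for fixed $\xi$ and $G$ to $F(z)=H(\xi,(Y+z)/\sqrt2)$ in order to replace $rf+G'$ by $S(Y)+G'$. The first term on the right is at most $I(r)$. The second is bounded by Lemma \ref{L2}, applied to $rf$ for fixed $\xi$. This proves \eqref{I2}.

It remains to integrate. We have $\min\{r^2t^2,4\tau^2\}=4\tau^2\omega(r|t|/(2\tau))$. Hence the integral of the last term of \eqref{I2} with respect to $\nu$ equals
$$
A(2\tau)^{2-p}\,\EE\|f\|_p^p\le4A.
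$$
Also $\nu([1,\infty))\le A$. For $R>\sqrt2$ put $J:=\int_0^R(I/\omega)\,d\nu$. By \eqref{I1}, we have $I/\omega\le2\omega$ on $(0,\sqrt2\,]$, and $J$ is finite. Since $\omega=1$ on $[1,\infty)$, a change of variable and \eqref{I2} give
$$
J\le2A+2^{-p/2}\int_1^{R/\sqrt2}I(\sqrt2\,r)\,d\nu(r)\le2A+2^{-p/2}(J+5A).
$$
As $1-2^{-p/2}\ge p/4$, we obtain $J\le28A/p$. Let $R\to\infty$.
\end{proof}

{\bf Step 3. Integration over the levels.} Let $h_y$ be as in Lemma \ref{L3}, and let $0<\lambda\le1$. Since $0\le h_y\le1$ and $e^s\le1+s+s^2$ for $|s|\le1$,
$$
\EE\,e^{\sigma\lambda h_y(\xi^j)}\le\exp\Bigl((\sigma\lambda+\lambda^2)\int_\Omega h_y\,d\mu\Bigr)
$$
for every fixed $y$. The points $\xi^j$ are independent and $h_{-y}=h_y$, so
$$
H(\xi,y):=m\lambda\,\Delta(h_y)-m\lambda^2\int_\Omega h_y\,d\mu
$$
is admissible. The definition of $I(r)$ now gives
\begin{equation}\label{one}
\EE\,\Delta(h_{rf+G})\le\lambda\,\EE\int_\Omega h_{rf+G}\,d\mu+\frac{I(r)}{\lambda m}.
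\end{equation}

Put $\varphi_r(x):=\EE_G[h_{rf+G}(x)-h_G(x)]$. This function depends on $\xi$ through $f$. By Lemma \ref{L3},
\begin{equation}\label{phi}
\varphi_r\ge0\qquad\text{and}\qquad\int_0^\infty\varphi_r\,d\nu(r)=\kappa|f|^p\quad\text{everywhere on }\Omega.
\end{equation}
We have $\EE\,\Delta(h_G)=0$, because $G$ and $\xi$ are independent, and $\EE\int_\Omega h_G\,d\mu\le\tau^{-2}$ by \eqref{tail}. Use \eqref{one} with $\lambda=\delta\omega(r)\le\delta$. Since $1/(\delta m)=\delta\tau^{-2}$, we get
$$
\EE\,\Delta(\varphi_r)\le\delta\,\EE\int_\Omega\varphi_r\,d\mu+\frac{\delta}{\tau^2}\Bigl(\omega(r)+\frac{I(r)}{\omega(r)}\Bigr).
$$
Integrate this with respect to $\nu$. By \eqref{phi}, Tonelli's theorem applies to each of the two terms of $\Delta$, and both integrals are finite. Together with \eqref{I3}, this yields
$$
\kappa\,\EE\,\Delta(|f|^p)\le\delta\kappa\,\tau^{p-2}+\frac{\delta}{\tau^2}\Bigl(A+\frac{28A}{p}\Bigr).
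$$
Divide by $\kappa=\tau^{-p}/16$ and recall that $p<2\le A$:
$$
\EE\,\Delta(|f|^p)\le\Bigl(1+16A+\frac{448A}{p}\Bigr)\delta\,\tau^{p-2}\le\frac{500A}{p}\,\delta\,\tau^{p-2}.
$$
This is \eqref{goal}, and Theorem \ref{MT2} follows. \qed

\section{Adding the $L_2$ norm: proof of Theorem \ref{MT1}}\label{two}

We use the following standard form of the matrix Chernoff inequality \cite[Theorem 1.1]{Tr}.

\begin{Theorem}[\cite{Tr}]\label{Ch}
Let $Z_1,\dots,Z_m$ be independent random positive semidefinite $k\times k$ matrices with $\EE Z_j=\mathrm{Id}$ and with operator norms $\|Z_j\|\le L$ almost surely. Then, for $\e\in(0,1)$,
$$
\PP\Bigl(\Bigl\|\frac1m\sum_{j=1}^mZ_j-\mathrm{Id}\Bigr\|>\e\Bigr)\le2k\exp\Bigl(-\frac{\e^2m}{3L}\Bigr).
$$
\end{Theorem}

\begin{proof}[Proof of Theorem \ref{MT1}]
Take $C=16000^2$. Since $p^2(2-p)<2$, condition \eqref{B3} implies $m\ge6\e^{-2}Kn\log(3n)$. Thus Theorem \ref{MT2} applies, and the expectation in it is at most $\e/4$. By Markov's inequality and homogeneity, the required inequalities for $q=p$ fail with probability at most $1/4$.

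For $q=2$, consider the matrices $Z_j:=\bigl(u_i(\xi^j)u_l(\xi^j)\bigr)_{i,l=1}^k$. They satisfy $\EE Z_j=\mathrm{Id}$ and $\|Z_j\|=w(\xi^j)^2\le Kn$. The required inequalities say exactly that $\|\frac1m\sum_jZ_j-\mathrm{Id}\|\le\e$. By Theorem \ref{Ch}, they fail with probability at most $2n(3n)^{-2}<1/4$. Hence both sets of inequalities hold with probability at least $1/2$.
\end{proof}

\begin{Remark}
Complex spaces reduce to real ones as in \cite[Section 4]{DK1}, at the cost of a larger absolute constant. If $X_n$ is complex and satisfies \eqref{N}, then the functions $\operatorname{Re}(e^{i\theta}f(x))$, $f\in X_n$, form a real space of dimension at most $2n$ on $\Omega\times[0,2\pi]$. For the product of $\mu$ and the uniform probability measure, this space satisfies \eqref{N} with $2n$ in place of $n$. Apply Theorem \ref{MT1} to it, write the resulting inequalities for $e^{i\alpha}f$, and average over $\alpha\in[0,2\pi]$.
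\end{Remark}

\end{document}
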